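# Free-form Flows: Critical Points Are Exact or Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-form flows train an unconstrained encoder and decoder with a surrogate likelihood gradient and a reconstruction penalty. Their critical points are known to recover the data distribution if the encoder is globally invertible or the reconstruction loss is zero. We remove both hypotheses. For networks with bounded first and second derivatives, in any dimension and under mild conditions on the data and the reconstruction weight, every critical point whose reconstruction loss is below an explicit positive threshold is an exact normalizing flow for the data. Above a finite reconstruction weight, every remaining critical point is linearly unstable, and randomly initialized training almost surely does not converge to it. Without derivative bounds, we show that invertibility outside a bounded set suffices, and we classify the critical points in one dimension.

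## 1 INTRODUCTION

Normalizing flows (Rezende and Mohamed, 2015) fit a distribution by maximum likelihood through an invertible network. The free-form flows of Draxler et al. (2024) replace this network by an arbitrary encoder $f$ and decoder $g$. The decoder Jacobian stands in for the inverse encoder Jacobian, and a reconstruction loss with weight $\beta$ encourages $g\approx f^{-1}$.

The main theorem of Draxler et al. (2024, Theorem 4.3) justifies this as follows. Among $C^1$ pairs with a globally invertible encoder, the critical points of the loss with the true log-determinant are global minima, satisfy $g=f^{-1}$, and reproduce the data distribution. They are also critical for the surrogate loss $\mathcal L^g$ used in training, which has no further critical points *of zero reconstruction loss*.

The guarantee thus assumes the invertibility that the architecture no longer provides. Further critical points of $\mathcal L^g$ do exist. Draxler et al. suggest that a large $\beta$ avoids them, and observe that the one arising in a scalar linear model is a saddle. This leaves open whether a nonlinear model can come to rest at a wrong solution with tiny reconstruction error, and whether any finite $\beta$ prevents it.

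We answer both questions for networks with bounded derivatives. The key step is a continuation principle: at a critical point, exact reconstruction spreads from a ball to the whole space. Stationarity in the decoder makes each reconstruction the mean of the inputs that share its code. Stationarity in the encoder keeps these inputs close together. At the boundary of a ball of exact reconstruction, all competing inputs then lie on one side of a hyperplane, where they cannot average out.

We obtain the following results:

- In the $C^1$ setting, for every $\beta>0$, invertibility or exact reconstruction is needed only outside a bounded set (Section 4.1).
- Under derivative bounds, "zero reconstruction loss" can be replaced by an explicit positive threshold, with no invertibility or rank assumption. For large $\beta$ the threshold is inverse polynomial, and one well-matched pair of Jacobians certifies global exactness (Section 4.2).
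- In one dimension, under a convexity condition, the zero encoder is the only failure (Section 4.3).
- Above a finite $\beta$, each critical point in the bounded class is exact or a strict saddle, and the saddles are almost surely avoided. An approximate version holds for finitely many parameters (Section 4.4).

## 2 RELATED WORK

Learned inverses were used to estimate likelihood gradients layer by layer by Keller et al. (2021), and for whole autoencoders by Sorrenson et al. (2024a). The closest result to ours is the theorem of Draxler et al. (2024) recalled above. They also bound the error of the gradient estimator, as do Sorrenson et al. (2024b) on manifolds. Rafae and Landwehr (2026) study when surrogate and reconstruction gradients are aligned. Shen et al. (2026) characterize stationary points of regression losses with a stop-gradient target, a template that $\mathcal L^g$ does not fit. We know of no earlier result that controls the critical points of $\mathcal L^g$ with positive reconstruction loss for nonlinear models.

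A second line of work concerns the reconstruction loss alone. Stationarity in the decoder is the self-consistency property of Hastie and Stuetzle (1989) and Tarpey and Flury (1996). Saddle points of this loss were identified for linear autoencoders by Baldi and Hornik (1989), for principal curves by Duchamp and Stuetzle (1996), and for nonlinear autoencoders by Gerber (2021). We build on that observation. It does not by itself settle the question for $\mathcal L^g$, because the negative curvature vanishes with the reconstruction error, while the likelihood term does not. Our positive threshold removes this obstacle.

The passage from instability to almost sure avoidance follows the scheme of Lee et al. (2016), Panageas and Piliouras (2017) and, for non-gradient dynamics, Mazumdar et al. (2020).

## 3 METHOD

### 3.1 Free-form Flows

Throughout, the data density $q$ on $\mathbb R^D$ is continuous and positive, $\mathbb E$ averages over $x\sim q$, and $\beta>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\mathbb B(x,\rho)$ for a closed ball. Primes denote Jacobians. For $C^1$ maps $f,g:\mathbb R^D\to\mathbb R^D$, put

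$$r(x)=g(f(x))-x,\qquad B(x)=g'(f(x)),\qquad \mathcal L_R=\mathbb E|r|^2 .$$

We always assume $\mathcal L_R<\infty$. Note that $r'=Bf'-I$. The generated distribution $p_g$ is the law of $g(z)$ for $z\sim\mathcal N(0,I)$.

After averaging over the probe vectors of the trace estimator, the loss in Algorithm 1 of Draxler et al. (2024) is

$$\mathcal L^g=\mathbb E\big[\tfrac12|f|^2-\operatorname{tr}(f'\,\mathtt{SG}(B))\big]+\beta\mathcal L_R,$$

where $\mathtt{SG}$ stops gradients. Its variation under a perturbation $u=(\varphi,\psi)$ of $(f,g)$ is

$$\delta\mathcal L^g[u]=\mathbb E\big[f\cdot\varphi-\operatorname{tr}(\varphi'B)\big]+2\beta\,\mathbb E\big[r\cdot(B\varphi+\psi\circ f)\big].\tag{1}$$

A pair is **critical** if (1) vanishes for all $\varphi,\psi\in C_c^\infty$. It is **exact** if $f$ is a diffeomorphism of $\mathbb R^D$, $g=f^{-1}$ and $p_g=q$. A critical point that is not exact is **spurious**. The **fiber** of $x$ is the set $f^{-1}(f(x))$.

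### 3.2 Models and Data

For $L\ge1$, let $\mathcal A_L$ be the set of $C^1$ pairs such that both maps $v\in\{f,g\}$ satisfy

$$|v(0)|\le L,\qquad \|v'(x)\|\le L,\qquad \|v'(x)-v'(y)\|\le L|x-y|\quad\text{for all }x,y.$$

Every pair of multilayer perceptrons or residual networks with tanh, softplus, GELU or SiLU activations lies in some $\mathcal A_L$. The maps may fold space or lose rank.

Let $s=\nabla\log q$ be the score.

**Assumption Q.** The density $q$ is $C^1$, the moments $\mathbb E|x|^4$ and $\mathcal I=\mathbb E|s|^2$ are finite, and there are $a,\kappa\ge0$ with

$$(s(x)-s(y))\cdot(x-y)\le(a+\kappa|x|+\kappa|y|)\,|x-y|\quad\text{for all }x,y.\tag{2}$$

Inequality (2) holds whenever $|s|$ grows at most linearly. Section 5 shows that Assumption Q holds for every $C^1$ density that some pair in some $\mathcal A_L$ represents exactly.

### 3.3 Training Dynamics

Because of the stop-gradient, (1) is in general not the derivative of a function. We therefore define saddles through the dynamics.

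Let $\mathcal H$ be a separable real Hilbert space of pairs of $C^3$ maps, and put $\|u\|_*=|u(0)|+\sup\|u'\|$. We assume:

- **(H1)** The value $u(0)$ and all derivatives of $u$ of orders one to three are uniformly bounded by a fixed multiple of $\|u\|_{\mathcal H}$.
- **(H2)** Every pair of $C_c^\infty$ maps is a $\|\cdot\|_*$-limit of elements of $\mathcal H$.

An example is the direct sum of the affine maps and a Sobolev space of order greater than $D/2+3$. Finitely many smooth networks as above can be added to it.

Let $\mathcal H_1\subset\mathcal H_2\subset\cdots$ be finite-dimensional subspaces with dense union, and let $\mathcal H_\infty=\mathcal H$. For a model $\theta=(f,g)\in\mathcal H_n$, define $F_n(\theta)\in\mathcal H_n$ by $\langle F_n(\theta),u\rangle=\delta\mathcal L^g[u]$ for all $u\in\mathcal H_n$. Training is the flow

$$\dot\theta=-F_n(\theta).\tag{3}$$

A zero of $F_n$ is an **equilibrium**. It is a **strict saddle** if $F_n'$ has an eigenvalue with negative real part there. **Random initialization** means drawing $\theta(0)$ from a Gaussian measure on $\mathcal H_n$ with injective covariance.

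## 4 THEORY

We first give conditions under which a critical point must be exact, and then show that the remaining critical points are unstable. All proofs are in Appendix A.

### 4.1 Invertibility at Infinity

The first result needs neither derivative bounds nor Assumption Q.

**Theorem 4.1.** *Let $(f,g)$ be a $C^1$ critical point, for any $\beta>0$. Suppose there is a bounded set $K$ such that either*

1. *$r(x)=0$ for all $x\notin K$, or*
2. *every $x\notin K$ is alone in its fiber.*

*Then $(f,g)$ is exact. Condition 2 holds whenever $\limsup_{|x|\to\infty}\|f'(x)-I\|<1$.*

The case $K=\emptyset$ gives the hypotheses of Draxler et al. (2024). The last sentence covers encoders $f(x)=x+\tilde f(x)$ with a global skip connection. The residual branch has to be contractive only near infinity, and is arbitrary on a bounded set of any size.

### 4.2 Reconstruction Gap

We now make no assumption on invertibility anywhere. Define

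$$A=a+4DL^3,\qquad m=\mathbb E|x|,\qquad h=\frac1{8L^3},$$

$$\beta_0=32L^5\big(A+\kappa(1+4m)\big),\qquad \varepsilon_0=\big[64L^2(DL+\sqrt{\mathcal I})\big]^{-2}.$$

**Theorem 4.2.** *Let Assumption Q hold and let $(f,g)\in\mathcal A_L$ be critical.*

1. *If $\beta\ge4\kappa L^2$, then $(f,g)$ is exact as soon as*
$$\mathcal L_R<\varepsilon(\beta):=\frac{h^2}{64}\operatorname{vol}\mathbb B(0,h/2)\cdot\min\{q(x):|x|\le h+4L^2A/\beta\}.$$
2. *If $\beta\ge\beta_0$, then $(f,g)$ is exact as soon as $\|g'(f(x))f'(x)-I\|\le\frac14$ at a single point with $|x|\le2m$.*
3. *If $\beta\ge\beta_0$, then $(f,g)$ is exact as soon as $\mathcal L_R<\varepsilon_0$.*

When $\kappa=0$, part 1 applies to every $\beta>0$. The threshold in part 3 does not shrink as $\beta$ grows, and Section 5 shows that its dependence on $\mathcal I$ is optimal.

The conclusion is stable under approximate stationarity. Let $W_2$ be the 2-Wasserstein distance.

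**Corollary 4.2.1.** *Under Assumption Q, fix $\beta$ as in part 1 or part 3 and let $\varepsilon$ be the corresponding threshold. Let $(f_k,g_k)\in\mathcal A_L$ satisfy $\limsup_k\mathcal L_R<\varepsilon$ and $\delta\mathcal L^g[u]\to0$ for each pair $u$ of $C_c^\infty$ maps. Then $\mathcal L_R\to0$ and $W_2(p_{g_k},q)\to0$.*

### 4.3 One Dimension

On the real line, no bound $L$ is needed.

**Theorem 4.3.** *Let $D=1$, let $q$ be $C^1$, and let $2\beta x-s(x)$ be strictly increasing. Let $(f,g)$ be critical, with $g\in C^2$ and $\mathbb E|B|<\infty$. Then either $(f,g)$ is exact, or $f\equiv0$, $g(0)=\mathbb E[x]$ and $g'(0)=0$.*

The monotonicity condition holds for all $\beta>0$ if $q$ is log-concave. There are exactly two exact pairs, given by the increasing and the decreasing transport map. So the three critical encoders that Draxler et al. (2024, Figure 2) find in a linear Gaussian model remain the only ones among nonlinear models.

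### 4.4 Critical Points

We can now state the main result.

**Theorem 4.4.** *Let Assumption Q, (H1) and (H2) hold, and let $L\ge1$. There are finite positive constants $\beta_1,c,C,n_0$, depending only on $q$, $L$ and the spaces $\mathcal H_n$, such that the following holds for every $\beta\ge\beta_1$.*

1. *Every critical point in $\mathcal H\cap\mathcal A_L$ is of one of two kinds:*
   - *it is exact, and all eigenvalues of $F_\infty'$ have real part at least $-C/\beta$; or*
   - *it has $\mathcal L_R\ge\varepsilon_0$, and $F_\infty'$ has an eigenvalue with real part at most $-c\beta$.*
2. *For $n=\infty$ and almost every random initialization, if (3) converges to a point of $\mathcal A_L$, then the limit is exact.*
3. *There are numbers $\eta_n\to0$ such that, for $n_0\le n<\infty$, every equilibrium in $\mathcal H_n\cap\mathcal A_L$ with $\mathcal L_R+W_2(p_g,q)>\eta_n$ has an eigenvalue with real part at most $-c\beta$. Almost surely, (3) converges to none of these equilibria.*

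A larger $\beta$ thus repels the flow faster from every spurious point, while any instability of the exact points fades. In part 3 the error vanishes as the model grows, with $\beta$ held fixed.

## 5 EXAMPLES

**Data distributions.** Every finite mixture of nondegenerate Gaussians satisfies Assumption Q, since its score grows at most linearly. If $q$ is a compactly supported distribution convolved with $\mathcal N(0,\sigma^2I)$, then $s(x)+x/\sigma^2$ is bounded, so we may take $\kappa=0$. This includes any training set with added Gaussian noise.

Next, suppose that $q$ is $C^1$ and $\mathcal A_L$ contains an exact pair. Then $\log q=-\frac12|f|^2+\log|\det f'|+\text{const}$ and $\|(f')^{-1}\|\le L$. Hence $|s(x)|\le L^2(1+|x|)+DL^2$. As a Lipschitz image of a Gaussian, $q$ has all moments, so Assumption Q holds.

**Sharpness of the gap.** Let $q=\mathcal N(0,\operatorname{diag}(1,\dots,1,\sigma^2))$ with $\sigma\le1/D$. Let $f=g=\Pi$ be the projection that sets the last coordinate to zero. Then $L=1$, $a=\kappa=0$, $B=\Pi$ and $r=-x_De_D$.

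The first term of (1) vanishes by Gaussian integration by parts. The second vanishes because $\Pi r=0$ and $x_D$ is centered and independent of $\Pi x$. The pair is therefore spurious for every $\beta$, with $\mathcal L_R=\sigma^2$.

Since $\mathcal I=D-1+\sigma^{-2}\le2\sigma^{-2}$, we have $\varepsilon_0\ge\sigma^2/192^2$. For this family, Theorem 4.2 is sharp up to an absolute constant. The example also shows that no value of $\beta$ removes the second alternative in Theorem 4.4.

## 6 CONCLUSION

At critical points of the free-form flow loss with bounded derivatives, approximate reconstruction forces exact invertibility and the correct distribution. A finite reconstruction weight makes all other such critical points unstable.

Several questions remain. The weight $\beta_1$ comes from a compactness argument and is not explicit. For $D\ge2$ we do not know whether the thresholds must depend on $L$, and ReLU networks are not covered. Theorem 4.4 concerns continuous-time training on the population loss, for models that are linear in their parameters. It identifies the possible limits in $\mathcal A_L$, but does not prove that training converges.

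## References

- Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks* 2.
- Draxler, F., Sorrenson, P., Zimmermann, L., Rousselot, A. and Köthe, U. (2024). Free-form flows: Make any architecture a normalizing flow. *AISTATS*. arXiv:2310.16624.
- Duchamp, T. and Stuetzle, W. (1996). Extremal properties of principal curves in the plane. *Annals of Statistics* 24.
- Gerber, S. (2021). Saddlepoints in unsupervised least squares. arXiv:2104.05000.
- Hastie, T. and Stuetzle, W. (1989). Principal curves. *JASA* 84.
- Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.
- Keller, T. A., Peters, J., Jaini, P., Hoogeboom, E., Forré, P. and Welling, M. (2021). Self normalizing flows. *ICML*.
- Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
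- Mazumdar, E., Ratliff, L. J. and Sastry, S. S. (2020). On gradient-based learning in continuous games. *SIAM J. Math. Data Sci.* arXiv:1804.05464.
- Panageas, I. and Piliouras, G. (2017). Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*.
- Rafae, M. A. and Landwehr, N. (2026). NAE: Normalizing AutoEncoder. arXiv:2608.12084.
- Rezende, D. and Mohamed, S. (2015). Variational inference with normalizing flows. *ICML*.
- Shen, M. W., Goldstein, M., Wang, Z., Puli, A. and Ranganath, R. (2026). How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
- Sorrenson, P., Draxler, F., Rousselot, A., Hummerich, S., Zimmermann, L. and Köthe, U. (2024a). Lifting architectural constraints of injective flows. *ICLR*. arXiv:2306.01843.
- Sorrenson, P., Draxler, F., Rousselot, A., Hummerich, S. and Köthe, U. (2024b). Learning distributions on manifolds with free-form flows. arXiv:2312.09852.
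- Tarpey, T. and Flury, B. (1996). Self-consistency: A fundamental concept in statistics. *Statistical Science* 11.

# Supplementary Materials

## OVERVIEW

- Appendix A.1: consequences of stationarity, including the local continuation step.
- Appendix A.2: invertibility at infinity (Theorem 4.1).
- Appendix A.3: the reconstruction gap (Theorem 4.2 and its corollary).
- Appendix A.4: the classification in one dimension (Theorem 4.3).
- Appendix A.5: instability and avoidance (Theorem 4.4).

## A THEORETICAL CLAIMS

### A.1 Stationarity Equations

Let $(f,g)$ be critical. Taking $\varphi=0$ in (1) shows that the image under $f$ of the finite vector measure $rq\,dx$ is zero:

$$\int_{f^{-1}(S)}rq\,dx=0\quad\text{for every Borel set }S.\tag{4}$$

If $q$ is $C^1$ and $B$ is locally Lipschitz, then taking $\psi=0$ and integrating by parts gives

$$f+\operatorname{div}B+B^\top(s+2\beta r)=0\quad\text{a.e.},\qquad(\operatorname{div}B)_i=\sum_j\partial_jB_{ji}.\tag{5}$$

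The first lemma is the zero-loss statement of Draxler et al. (2024). We give a proof through Stein's characterization of the Gaussian, which needs only first derivatives.

**Lemma A.1.** *A critical point with $r\equiv0$ is exact.*

*Proof.* Since $g\circ f=\mathrm{id}$, the map $f$ is an injective local diffeomorphism, so its range is open. If $f(x_k)\to z$, then $x_k\to g(z)$ and $z=f(g(z))$, so the range is also closed. Thus $f$ is a diffeomorphism and $g=f^{-1}$.

By mollification, (1) vanishes for $\varphi\in C_c^1$. Take $\psi=0$ and $\varphi=w\circ f$ with $w\in C_c^\infty$. Then $\varphi'B=w'\circ f$, so the density $\nu$ of $f(x)$ satisfies $\int(z\cdot w-\operatorname{div}w)\,\nu\,dz=0$. This says that $\nabla(e^{|z|^2/2}\nu)=0$ in distributions. Hence $\nu$ is standard normal and $p_g=q$. ∎

**Lemma A.2.** *Assume (4). If every point of an open set is alone in its fiber, then $r=0$ on that set.*

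*Proof.* For a closed ball $K$ in the set, $f(K)$ is compact and $f^{-1}(f(K))=K$. So $\int_Krq\,dx=0$ for all such balls, and the continuous function $rq$ vanishes. ∎

**Lemma A.3 (one-sided fibers).** *Assume (4). Let $r(x_0)=0$, let $f'(x_0)$ be invertible, and put $z_0=f(x_0)$. Suppose that some neighborhood of $z_0$ has bounded preimage under $f$, and that there is a unit vector $e$ with*

$$e\cdot(y-x_0)>0\quad\text{for all }y\in f^{-1}(z_0)\setminus\{x_0\}.$$

*Then $r=0$ near $x_0$.*

*Proof.* Choose an open ball $V$ around $x_0$ such that $f$ is injective with invertible Jacobian on $\overline V$. The set $Y=f^{-1}(z_0)\setminus V$ is compact and disjoint from $\overline V$. On $Y$ we have $r(y)=x_0-y$, so $e\cdot r<0$. Hence there are $b>0$ and a bounded open set $O\supset Y$, disjoint from $\overline V$, on which $q\,e\cdot r\le-b$. If $Y$ is empty, take $O$ empty.

Let $U_t$ be the open ball of radius $t$ around $z_0$. For small $t$ we have $f^{-1}(U_t)\subset V\cup O$. Otherwise a bounded sequence would accumulate at a point of $f^{-1}(z_0)$ outside $V\cup O$. Define

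$$G=O\cap f^{-1}(U_t),\qquad S=f(G),\qquad G_0=V\cap f^{-1}(S).$$

The set $G$ is open, so $S$ is $\sigma$-compact, and $f^{-1}(S)$ is the disjoint union of $G$ and $G_0$. By the area formula,

$$\min_{\overline V}|\det f'|\cdot\operatorname{vol}G_0\le\operatorname{vol}S\le\int_G|\det f'|\,dx.$$

So $\operatorname{vol}G_0\le C_0\operatorname{vol}G$, with $C_0$ independent of $t$.

Let $\mu(t)$ be the supremum of $q|r|$ over $V\cap f^{-1}(U_t)$. These sets shrink to $x_0$, so $\mu(t)\to0$ as $t\to0$. By (4),

$$0=\int_Gq\,e\cdot r\,dx+\int_{G_0}q\,e\cdot r\,dx\le\big(-b+C_0\mu(t)\big)\operatorname{vol}G.$$

For small $t$, the open set $G$ therefore has measure zero and is empty. Then $f^{-1}(U_t)\subset V$, so each of its points is alone in its fiber. Lemma A.2 concludes the proof. ∎

### A.2 Invertibility at Infinity

*Proof of Theorem 4.1.* By Lemma A.2, condition 2 implies condition 1 with $\overline K$ in place of $K$. So assume condition 1, and suppose $r\not\equiv0$.

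Let $x_0$ be a point of largest norm in the compact support of $r$. Then $x_0\ne0$, and $r(x_0)=0$ and $r'(x_0)=0$ by continuity. In particular, $f'(x_0)$ is invertible. Since $r$ is bounded and $x=g(f(x))-r(x)$, bounded sets have bounded preimages under $f$.

Any other point $y$ in the fiber of $x_0$ has $r(y)=x_0-y\ne0$. Hence $|y|\le|x_0|$, which gives $-x_0\cdot(y-x_0)>0$. By Lemma A.3, $r$ vanishes near $x_0$, contradicting $x_0\in\operatorname{supp}r$. Thus $r\equiv0$, and Lemma A.1 applies.

For the last claim, let $\|f'-I\|\le\lambda<1$ outside $\mathbb B(0,\rho)$ and $\|f'-I\|\le M$ inside. If $f(x)=f(y)$, integrating $f'-I$ along the segment from $x$ to $y$ gives

$$|x-y|\le\lambda|x-y|+2\rho M.$$

If $|x|>\rho+2\rho M/(1-\lambda)$, the segment therefore misses the ball. Then $|x-y|\le\lambda|x-y|$, so $y=x$. ∎

### A.3 Reconstruction Gap

In Lemmas A.4 and A.5, Assumption Q holds, $(f,g)\in\mathcal A_L$ is critical, and $\beta\ge4\kappa L^2$. The definition of $\mathcal A_L$ gives

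$$\operatorname{Lip}(B)\le L^2,\qquad\operatorname{Lip}(r)\le2L^2,\qquad\operatorname{Lip}(r')\le2L^3.\tag{6}$$

**Lemma A.4 (short fibers).** *If $\|r'(x)\|\le\frac12$ and $f(y)=f(x)$, then $|x-y|\le(A+2\kappa|x|)/\beta$.*

*Proof.* By (6), $|\operatorname{div}B|\le DL^2$ almost everywhere. So (5) and continuity give

$$|f+B^\top(s+2\beta r)|\le DL^2\quad\text{everywhere}.$$

Both $f$ and $B$ take the same value at $x$ and $y$, and $r(x)-r(y)=y-x$. Moreover, $B(x)^{-1}=f'(x)(I+r'(x))^{-1}$ has norm at most $2L$. Comparing the two points yields

$$\big|2\beta(x-y)-(s(x)-s(y))\big|\le4DL^3.$$

Suppose $d=|x-y|>0$. Take the inner product with $(x-y)/d$ and use (2) together with $|y|\le|x|+d$. This gives $2\beta d\le A+2\kappa|x|+\kappa d$. The claim follows because $\kappa\le\beta$. ∎

**Lemma A.5 (continuation).** *Suppose $\|r'\|\le\frac12$ on $\mathbb B(x_*,2\rho)$, where $\beta\rho\ge2L^2(A+2\kappa|x_*|)$. Then $(f,g)$ is exact.*

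*Proof.* Let $t\ge\rho$, and let $x\in\mathbb B(x_*,t)$ satisfy $\|r'(x)\|\le\frac12$. By Lemma A.4, every $y$ in the fiber of $x$ satisfies

$$|x-y|\le\frac{A+2\kappa|x_*|}\beta+\frac{2\kappa t}\beta\le\frac t{L^2}.\tag{7}$$

On $\mathbb B(x_*,2\rho)$ the map $r$ is $\frac12$-Lipschitz. So $g\circ f=\mathrm{id}+r$ is injective there, and hence so is $f$. By (7) with $t=\rho$, the fiber of each point of $\mathbb B(x_*,\rho)$ lies in $\mathbb B(x_*,2\rho)$, and is therefore a singleton. Lemma A.2 and continuity give $r=0$ on $\mathbb B(x_*,\rho)$.

Suppose $r\not\equiv0$, and let $t\ge\rho$ be the largest radius with $r=0$ on $\mathbb B(x_*,t)$. We check the hypotheses of Lemma A.3 at an arbitrary boundary point $x_0$.

We have $r(x_0)=0$ and $r'(x_0)=0$, so $f'(x_0)$ is invertible. On a small ball $V$ around $x_0$ we have $\|r'\|\le\frac12$. The set $f(V)$ is a neighborhood of $f(x_0)$, and its preimage is bounded by Lemma A.4.

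Let $y\ne x_0$ lie in the fiber of $x_0$, and put $d=|y-x_0|=|r(y)|$. Since $r$ is $2L^2$-Lipschitz and vanishes on the ball, $|y-x_*|\ge t+d/(2L^2)$. Consequently

$$2(y-x_0)\cdot(x_0-x_*)=|y-x_*|^2-t^2-d^2>\frac{td}{L^2}-d^2\ge0,$$

where the last step is (7). So Lemma A.3 applies with $e=(x_0-x_*)/t$.

Thus $r$ vanishes near every point of the compact sphere, contradicting the maximality of $t$. Hence $r\equiv0$, and Lemma A.1 applies. ∎

*Proof of Theorem 4.2.* **Part 1.** Let the pair be spurious. Lemma A.5 with $x_*=0$ and $\rho=2L^2A/\beta$ yields a point $x_1$ with $|x_1|\le4L^2A/\beta$ and $\|r'(x_1)\|>\frac12$. By (6), there are unit vectors $v,w$ with $w\cdot r'v\ge\frac14$ on $\mathbb B(x_1,h)$.

For $x\in\mathbb B(x_1,h/2)$ it follows that $|r(x+hv/2)-r(x-hv/2)|\ge h/4$, and so

$$|r(x+hv/2)|^2+|r(x-hv/2)|^2\ge h^2/32.$$

Integrating over these $x$ gives

$$\int_{\mathbb B(x_1,h)}|r|^2dx\ge\frac{h^2}{64}\operatorname{vol}\mathbb B(0,h/2).$$

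Hence $\mathcal L_R\ge\varepsilon(\beta)$.

**Part 2.** Let $|x_*|\le2m$ and $\|r'(x_*)\|\le\frac14$. By (6), $\|r'\|\le\frac12$ on $\mathbb B(x_*,h)$. Put $\rho=h/2$. The condition $\beta\ge\beta_0$ implies both $\beta\ge4\kappa L^2$ and $\beta\rho\ge2L^2(A+4\kappa m)$. So Lemma A.5 applies.

**Part 3.** Let the pair be spurious. By part 2, $\|r'\|>\frac14$ on $\mathbb B(0,2m)$, which has probability at least $\frac12$ by Markov's inequality. By (6), $|\Delta r|\le2DL^3$ almost everywhere. Integration by parts and the Cauchy–Schwarz inequality give

$$\frac1{32}\le\mathbb E\|r'\|_F^2=-\mathbb E\big[r\cdot(\Delta r+r's)\big]\le2L^2\big(DL+\sqrt{\mathcal I}\big)\sqrt{\mathcal L_R},$$

where $\|\cdot\|_F$ is the Frobenius norm. There is no boundary term, since a cutoff at radius $k$ contributes $O(\mathbb E|r|/k)$. Hence $\mathcal L_R\ge\varepsilon_0$. ∎

From now on, $\mathcal A_L$ carries the metrizable topology of locally uniform convergence of the maps and their first derivatives. It is compact by the Arzelà–Ascoli theorem. Uniformly on $\mathcal A_L$, the maps $f$, $g$ and $r$ grow at most linearly.

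*Proof of Corollary 4.2.1.* Every subsequence has a further subsequence converging to some $(f,g)\in\mathcal A_L$. By dominated convergence, $\mathcal L_R$ and (1) pass to the limit. So the limit is critical with $\mathcal L_R<\varepsilon$, and hence exact. Along this subsequence $\mathcal L_R\to0$, and

$$W_2(p_{g_k},q)^2\le\mathbb E_{z\sim\mathcal N(0,I)}|g_k(z)-g(z)|^2\to0.$$

The first subsequence was arbitrary, so both limits hold for the full sequence. ∎

### A.4 One Dimension

*Proof of Theorem 4.3.* Put $w(x)=2\beta x-s(x)$. Equation (5) holds everywhere and reads

$$g''(f)f'=g'(f)\big(w-2\beta g(f)\big)-f.\tag{8}$$

If $x<y$ and $f(x)=f(y)=z$, subtraction gives

$$g''(z)\big(f'(y)-f'(x)\big)=g'(z)\big(w(y)-w(x)\big).\tag{9}$$

Where $B\ne0$, equation (8) can also be written as

$$\big(\log(q|B|)\big)'=2\beta\big(x-g(f)\big)-f/B.\tag{10}$$

**Step 1: the encoder is monotone.** Suppose not. Replacing $(f,g)$ by $(-f,g(-\,\cdot))$ if necessary, there is a point $x_0$ with

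$$z_\infty:=\max\Big\{\inf_{x<x_0}f,\ \inf_{x>x_0}f\Big\}<f(x_0).$$

For $z\in Z=(z_\infty,f(x_0))$, let $x_1<x_0<x_2$ be the nearest preimages of $z$ on either side. Then $f'(x_1)\ge0\ge f'(x_2)$. Multiplying (9) by $g''(z)$ shows that $g'g''\le0$ on $Z$, so $|g'|$ is nonincreasing there.

If $g'(z)=0$, then (8) gives $z^2=g''(z)^2f'(x_1)f'(x_2)\le0$, so $z=0$. But a zero of $g'$ would extend to all larger points of $Z$. Hence $g'$ has no zero in $Z$.

Now (9) at $x_1,x_2$ gives $g''/g'<0$ on $Z$. By (9) again, $f'$ is strictly decreasing along each fiber over $Z$. So whenever $f(x)\in Z$, we have $f'(x)\le0$ if $x>x_0$, and $f'(x)\ge0$ if $x<x_0$. Moving away from $x_0$, the encoder therefore never rises above a level in $Z$ that it has already reached.

Suppose $z_\infty$ is finite, and fix $z\in Z$. On a side of $x_0$ where the infimum equals $z_\infty$, we eventually have $f\in[z_\infty,z]$ and $|B|\ge|g'(z)|>0$. There the right side of (10) is $2\beta x+O(1)$, so $q|B|\to\infty$.

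Suppose instead $z_\infty=-\infty$. Then $f\to-\infty$ on both sides.

- If $g'>0$ on $Z$, then $g(f)$ is bounded above and $f/B<0$ in the tails. So (10) is at least $2\beta x-O(1)$ as $x\to+\infty$.
- If $g'<0$ on $Z$, then $g(f)$ is bounded below and $f/B>0$ in the tails. So (10) is at most $2\beta x+O(1)$ as $x\to-\infty$.

In every case $q|B|\to\infty$ in one tail, which contradicts $\mathbb E|B|<\infty$.

**Step 2: flat pieces.** Suppose $f\equiv z$ on a nondegenerate interval. Since $w$ is strictly increasing, (8) forces $g'(z)=0$ and $z=0$. By monotonicity, each point of $\{f\ne0\}$ is therefore alone in its fiber, and $r=0$ there by Lemma A.2.

If $f\equiv0$, we have just shown $g'(0)=0$, and (4) gives $g(0)=\mathbb E[x]$. Otherwise the interval $\{f=0\}$ contains at most one point. Indeed, if it were nondegenerate, then at a finite endpoint $r'$ would tend to $-1$ from inside and to $0$ from outside. So $r\equiv0$ by continuity, and Lemma A.1 applies. ∎

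### A.5 Critical Points

We work under the hypotheses of Theorem 4.4. Norms of elements of $\mathcal H$ are Hilbert norms unless marked otherwise.

The variation (1) is continuous in $\|u\|_*$, uniformly over $\mathcal A_L$. By (H2), the equilibria of $F_\infty$ are therefore critical. Conversely, a critical point in $\mathcal H$ is an equilibrium: multiply $u\in\mathcal H$ by a cutoff at radius $k$, mollify, and apply dominated convergence.

For $u=(\varphi,\psi)$, the variations of $r$ and $B$ are

$$r_u=B\varphi+\psi\circ f,\qquad B_u=g''(f)[\varphi,\cdot\,]+\psi'\circ f.$$

Differentiating (1) gives $F_\infty'=N+\beta H$, where for $\tilde u=(\tilde\varphi,\tilde\psi)$

$$\langle Nu,\tilde u\rangle=\mathbb E\big[\varphi\cdot\tilde\varphi-\operatorname{tr}(\tilde\varphi'B_u)\big],$$

$$\langle Hu,\tilde u\rangle=2\,\mathbb E\big[r_u\cdot r_{\tilde u}+r\cdot\big(g''(f)[\varphi,\tilde\varphi]+\psi'(f)\tilde\varphi+\tilde\psi'(f)\varphi\big)\big].$$

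By (H1), the second derivative in $\theta$ of the integrand of (1) is $O((1+|x|)^4)$, locally uniformly in $\theta$ and uniformly over unit directions. This justifies the differentiation and shows that every $F_n$ is $C^1$.

The operator $H$ is the Hessian of $\mathcal L_R$ and is self-adjoint. On $\mathcal H_n$ we have $F_n'=N_n+\beta H_n$, where $N_n$ and $H_n$ are the compressions of $N$ and $H$.

For fixed $x$, each of the two integrands above is a bilinear form of norm $O((1+|x|)^3)$, uniformly on $\mathcal H\cap\mathcal A_L$. It depends on $u$ only through $\varphi(x)$, $\psi(f(x))$ and $\psi'(f(x))$, so its rank is at most $D^2+2D$. Taking expectations, we obtain a constant $C_1$ that bounds the Hilbert–Schmidt norms:

$$\|N_n\|_{\rm HS},\ \|H_n\|_{\rm HS}\le C_1\quad\text{on }\mathcal H_n\cap\mathcal A_L,\text{ for all }n\le\infty.\tag{11}$$

Let $\mathcal K=\{(f,g)\in\mathcal A_L:\mathcal L_R\ge\varepsilon_0/2\}$. This set is compact and does not depend on $\beta$.

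**Lemma A.6 (uniform negative curvature).** *There are $c>0$ and $n_0$ such that, for $n_0\le n\le\infty$, the operator $H_n$ has an eigenvalue at most $-2c$ at every point of $\mathcal H_n\cap\mathcal K$.*

*Proof.* For $(f,g)\in\mathcal A_L$, define

$$M_{f,g}(u)=\mathbb E\big[|r_u|^2+L|r||\varphi|^2+2r\cdot\psi'(f)\varphi\big].$$

On $\mathcal H\cap\mathcal A_L$ we have $\langle Hu,u\rangle\le2M_{f,g}(u)$. By dominated convergence, $M_{f,g}(u)$ is continuous in $(f,g)$ for fixed $u$. It is also continuous in $u$ with respect to $\|\cdot\|_*$.

Fix $(f,g)\in\mathcal K$. Since $r\not\equiv0$, there are a unit vector $e$ and a function $0\le\chi\in C_c^\infty$ with $\mathbb E[\chi\,e\cdot r]>0$. Let $\zeta\in C_c^\infty$ equal one near $f(\operatorname{supp}\chi)$. For $\omega>0$ and $\alpha\in\{0,\pi/2\}$, put

$$\varphi=-\chi\cos(\omega f_1+\alpha)\,e_1,\qquad\psi(z)=\zeta(z)\sin(\omega z_1+\alpha)\,e,$$

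where $f_1$ is the first component of $f$.

The first two terms of $M_{f,g}$ are bounded independently of $\omega$. The third, averaged over the two values of $\alpha$, equals $-\omega\,\mathbb E[\chi\,e\cdot r]$. So for large $\omega$, one of these $C_c^1$ pairs has $M_{f,g}<0$.

By mollification, (H2) and (H1), there is then a unit vector $u\in\bigcup_{n<\infty}\mathcal H_n$ with $M_{f,g}(u)<0$. For this $u$, the value of $M$ stays below a negative constant on a neighborhood of $(f,g)$. Finitely many such neighborhoods cover $\mathcal K$, which gives $c$ and $n_0$. Since $H_n$ is compact and self-adjoint, its negative minimal Rayleigh quotient is an eigenvalue. ∎

Define

$$\gamma=\frac c{2(1+C_1^2/c^2)},\qquad\beta_1=\max\{\beta_0,\ 2C_1/\gamma\}.$$

**Lemma A.7 (instability and avoidance).** *Let $\beta\ge\beta_1$ and $n_0\le n\le\infty$. At every equilibrium in $\mathcal H_n\cap\mathcal K$, the operator $F_n'$ has an eigenvalue with real part at most $-c\beta$. Almost surely, (3) converges to none of these equilibria.*

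*Proof.* Fix such an equilibrium $\theta_*$, and evaluate $H_n$ and $N_n$ there. By (11), at most $C_1^2/c^2$ eigenvalues of $H_n$ lie in $(-2c,-c)$. They cut this interval into pieces. Let $-\tau$ be the midpoint of a longest piece. Then $-\tau$ has distance at least $\gamma$ from the spectrum of $H_n$.

**Eigenvalue.** Consider the complex rectangle $[-C_1-\gamma,-\tau]+i[-\gamma,\gamma]$. It contains at least one eigenvalue of $H_n$ by Lemma A.6, and only finitely many. On its boundary, the resolvent of $H_n$ has norm at most $1/\gamma$.

Since $\|N_n\|/\beta\le\gamma/2$, the boundary stays in the resolvent set of $H_n+tN_n/\beta$ for $t\in[0,1]$. The associated Riesz projections are norm continuous in $t$, and so have constant rank (Kato, 1966). Hence $F_n'/\beta$ has an eigenvalue in the rectangle. Its real part is at most $-\tau<-c$.

**Trapped trajectories.** We use the classical invariant cone argument. Let $P\ne0$ be the spectral projection of $H_n$ for $(-\infty,-\tau)$. Put $\Sigma=2P-I$ and $Q(u)=\langle\Sigma u,u\rangle$. Then $\|\Sigma\|=1$ and $\Sigma(H_n+\tau I)\preceq-\gamma I$.

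Choose a closed ball $U$ around $\theta_*$ on which $\|F_n'(\theta)-\beta H_n\|\le\beta\gamma$. The difference $u$ of two trajectories in $U$ satisfies $\dot u=-\beta H_nu+\xi$ with $\|\xi\|\le\beta\gamma\|u\|$. Therefore

$$\tfrac12\tfrac d{dt}Q(u)=-\beta\langle\Sigma(H_n+\tau I)u,u\rangle+\beta\tau Q(u)+\langle\Sigma u,\xi\rangle\ge\beta\tau Q(u).$$

If both trajectories remain in $U$ forever, then $Q(u)$ is bounded, which forces $Q(u(0))\le0$. Let $T$ be the closure of the set of points whose trajectories remain in $U$ forever. We have shown

$$Q(\theta-\tilde\theta)\le0\quad\text{for all }\theta,\tilde\theta\in T.\tag{12}$$

**Measure zero.** For $k\in\mathbb N$, the time-$k$ map $\Phi_k$ of (3) is $C^1$ on its open domain, with invertible derivative. Fix $\theta_0$ in this domain. The set $\{Q>0\}$ is open and nonempty. So there is a finite linear combination $v$ of eigenvectors of the Gaussian covariance with $Q(\Phi_k'(\theta_0)v)>0$.

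On a small ball around $\theta_0$, all difference quotients of $\Phi_k$ in direction $v$ lie in $\{Q>0\}$. By (12), within this ball the Borel set $\Phi_k^{-1}(T)$ meets each line parallel to $v$ at most once. The finitely many Gaussian coordinates involved in $v$ have a joint density and are independent of the others. By Fubini's theorem, this part of $\Phi_k^{-1}(T)$ is null. By separability, all of $\Phi_k^{-1}(T)$ is null.

Finally, the interiors of countably many balls $U$ cover the equilibria in $\mathcal H_n\cap\mathcal K$. A trajectory converging to one of these equilibria eventually remains in one of the balls. Its initial point thus lies in a countable union of null sets $\Phi_k^{-1}(T)$. ∎

**Lemma A.8 (exact points).** *There is a constant $C$ such that $\langle F_\infty'u,u\rangle\ge-(C/\beta)\|u\|^2$ for all $u\in\mathcal H$, at every exact pair in $\mathcal H\cap\mathcal A_L$.*

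*Proof.* Here $r=0$ and $f'B=I$. From $r_u'=B_uf'+B\varphi'$ we get $B_u=r_u'B-B\varphi'B$. With $\Gamma=B\varphi'$, it follows that

$$\langle F_\infty'u,u\rangle=\mathbb E\big[|\varphi|^2+\operatorname{tr}((\varphi'B)^2)\big]-\mathbb E\operatorname{tr}(r_u'\Gamma)+2\beta\,\mathbb E|r_u|^2.$$

Put $w=\varphi\circ g$ and $z=f(x)\sim\mathcal N(0,I)$. The map $w$ has bounded first and second derivatives. By two Gaussian integrations by parts, the first term equals

$$\mathbb E_z\big[|w|^2+\operatorname{tr}(w'w')\big]=\mathbb E_z\big[(z\cdot w-\operatorname{div}w)^2\big]\ge0.$$

Integrating by parts, the second term equals $\mathbb E[r_u\cdot(\operatorname{div}\Gamma+\Gamma^\top s)]$. Let $t=(\mathbb E|r_u|^2)^{1/2}$. By (H1) and $\mathcal I<\infty$, this term is at most $C_2\|u\|\,t$ in absolute value, where $C_2$ depends only on $q$, $L$ and $\mathcal H$. The sum is therefore at least

$$2\beta t^2-C_2\|u\|t\ge-\frac{C_2^2}{8\beta}\|u\|^2.\qquad∎$$

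*Proof of Theorem 4.4.* **Part 1.** Since $\beta\ge\beta_0$, Theorem 4.2 shows that a spurious critical point in $\mathcal A_L$ has $\mathcal L_R\ge\varepsilon_0$. It thus lies in $\mathcal K$, and Lemma A.7 gives the unstable eigenvalue. At an exact point, apply Lemma A.8 to the real and imaginary parts of an eigenvector.

**Part 2.** The limit of a convergent trajectory is an equilibrium, and hence critical. By Lemma A.7, it almost surely lies outside $\mathcal K$. If it lies in $\mathcal A_L$, it is then exact by Theorem 4.2.

**Part 3.** Let $\eta_n$ be the supremum of $\mathcal L_R+W_2(p_g,q)$ over the equilibria of $F_n$ in $\mathcal A_L\setminus\mathcal K$, and zero if there are none. It is finite by the uniform growth bounds on $\mathcal A_L$. An equilibrium in $\mathcal A_L$ that exceeds $\eta_n$ lies in $\mathcal K$, so Lemma A.7 applies to it.

It remains to show that $\eta_n\to0$. Take any $n_k\to\infty$ and any equilibria $(f_k,g_k)$ of $F_{n_k}$ in $\mathcal A_L\setminus\mathcal K$. Their variations (1) vanish on $\mathcal H_{n_k}$ and are uniformly bounded with respect to $\|\cdot\|_*$. By (H1), (H2) and the density of $\bigcup_{n<\infty}\mathcal H_n$, they tend to zero on each pair of $C_c^\infty$ maps. Also $\mathcal L_R<\varepsilon_0/2$ along the sequence. Corollary 4.2.1 gives $\mathcal L_R+W_2(p_{g_k},q)\to0$, as required. ∎
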